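# The Expected Number of Kinks of a Marginal Function for Nonconvex Trust-Region Problems with a Perturbed Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimum of a quadratic function over a ball is a continuously differentiable function of the radius. We study what remains of this property for an arbitrary objective with an $L$-Lipschitz Hessian. Already for a cubic polynomial, the marginal function can have exponentially many kinks. Suppose, however, that independent $N(0,\sigma^2)$ variables are added to the coefficients of the linear term. We prove that the marginal function is then almost surely piecewise $C^2$ on $(0,R)$, and that its expected number of kinks is at most $C\kappa(1+\kappa)^3$, where $\kappa=LR^2/\sigma$ and $C$ is an absolute constant. This bound depends neither on the dimension nor on the quadratic part of the objective. It has the optimal order for $\kappa\le1$, and order $\kappa^{4/3}$ can occur for large $\kappa$. We also prove a polynomial bound for smooth unconstrained one-parameter problems with bounded solutions, perturbed by a random linear term and a random ridge term.

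**Keywords.** Marginal function, trust regions, parametric optimization, smoothed analysis

**AMS subject classifications.** 60G15, 68Q87, 90C26, 90C31

## 1 Introduction

Consider the trust-region problem

$$\begin{array}{ll}\text{minimize} & F(s)\equiv f(s)+\xi^\top s\\ \text{subject to} & \|s\|\le\Delta,\end{array}\tag{1.1}$$

where $s,\xi\in\mathbb R^n$, $0\le\Delta\le R$, and the norm is Euclidean. We assume that $f$ is twice continuously differentiable near the ball $\|s\|\le R$ and that, on this ball,

$$\|\nabla^2f(s)-\nabla^2f(y)\|\le L\|s-y\|.\tag{1.2}$$

No convexity is assumed. The marginal function is

$$v(\Delta)=\min\{F(s):\|s\|\le\Delta\}.\tag{1.3}$$

A *kink* is a radius in $(0,R)$ at which $v$ is not differentiable, and $N$ denotes the number of kinks.

Andrews and Vicente [1] settled the quadratic case $L=0$, motivated by the use of Newton's method in discriminant analysis. They showed that $N=0$ and that $v$ is $C^\infty$ except at one radius at most. For third-order models and other nonquadratic objectives, problem (1.1) is NP-hard [11] and can have exponentially many local minimizers. As $\Delta$ grows, the global solution jumps among them, and these jumps produce kinks. General sensitivity theory does not say how often this happens.

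We show that $N$ can be exponential in $n$ for a cubic polynomial, but that this behavior does not survive a small perturbation. Our main result states that if $\xi\sim N(0,\sigma^2I)$, then every $f$ satisfying (1.2) has

$$\mathbb E\,N\le C\,\kappa(1+\kappa)\min\{n,(1+\kappa)^2\},\qquad\kappa=\frac{LR^2}{\sigma}.\tag{1.4}$$

Here and below, $C$ and $c$ denote positive absolute constants. Moreover, $v$ is almost surely $C^2$ outside a set of at most $2N+1$ radii.

The gradient and the Hessian of $f$ at the origin do not appear in (1.4). Note that $\sigma$ is the size of the perturbation in each coordinate. If its total size $\sigma\sqrt n$ is a fraction $\omega\le1$ of $LR^2$, then (1.4) gives $\mathbb E N\le Cn^2/\omega^2$.

Section 2 recalls sensitivity theory and earlier work. The bound (1.4) and the formulae for the derivatives are proved in Section 3, and the lower bounds in Section 4. Section 5 describes a statistical problem in which the data supply the perturbation. Section 6 extends the method to general unconstrained one-parameter problems.

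## 2 Sensitivity theory and earlier work

Let $S(\Delta)$ be the set of solutions of (1.1). For $\Delta>0$, each $s\in S(\Delta)$ has a unique multiplier $\lambda\ge0$ such that

$$\nabla F(s)=-\lambda s,\qquad\lambda(\Delta-\|s\|)=0.\tag{2.1}$$

It equals $-s^\top\nabla F(s)/\Delta^2$. Limits of solutions are solutions at the limiting radius, and the multipliers converge with them. Let $\lambda_+(\Delta)$ and $\lambda_-(\Delta)$ be the largest and the smallest multiplier on $S(\Delta)$. Danskin's theorem [6], applied to $v(\Delta)=\min_{\|u\|\le1}F(\Delta u)$, gives the following.

**Proposition 2.1** *For $0<\Delta<R$, the one-sided derivatives of $v$ exist and are*

$$v'_+(\Delta)=-\lambda_+(\Delta)\Delta,\qquad v'_-(\Delta)=-\lambda_-(\Delta)\Delta.$$

Thus $\Delta$ is a kink exactly when $\lambda_+(\Delta)>\lambda_-(\Delta)$.

The parametric quadratic problem is studied further in [17], and Cartis et al. [5] discuss jumps of the minimizers of regularized third-order models. Spingarn and Rockafellar [13] and Jongen, Jonker, and Twilt [8] describe generic nonlinear programs and generic one-parameter families. These descriptions are qualitative.

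Quantitative results are known for problems with polyhedral or discrete structure. The number of breakpoints can be exponential in parametric linear programming [10] and for the lasso [9]. Polynomial bounds under random perturbations were proved by Spielman and Teng [12] for linear programs and by Beier, Röglin, and Vöcking [2] for integer programs. We borrow a scheme from this literature (see also the winner gap in [3]). Each breakpoint is charged to an interval of parameters on which the solution wins by a small margin, and small margins are shown to be improbable.

In a continuous problem the competing solutions can be arbitrarily close. Stability estimates for perturbed minimizers, such as those in [14], control how far the solution moves but not how many times it jumps. We know of no earlier polynomial bound on this number for general smooth nonconvex objectives.

We use the representation of the law of a global optimizer by a truncated Gaussian density with a determinant weight. It appears in the work of Taylor, Takemura, and Adler [16] and of Taylor, Loftus, and Tibshirani [15]. The new point is that a short jump forces a small factor in this determinant, and that this factor exactly compensates for the shortness of the jump.

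We also use the following standard facts.

- A locally Lipschitz map $\Xi$ from an $n$-dimensional manifold to $\mathbb R^n$ is differentiable almost everywhere and satisfies the *area formula*
$$\int\psi\,|\det D\Xi|=\int\sum_{p\in\Xi^{-1}(\xi)}\psi(p)\,d\xi$$
for Borel $\psi\ge0$ [7]. In particular, null sets and sets of critical points have null images.
- A 1-Lipschitz function $\phi$ of a standard Gaussian vector has variance at most 1, and $\mathbb P[\phi\le\mathbb E\phi-t]\le e^{-t^2/2}$ for $t\ge0$. The $L^4$ norm of a polynomial of degree at most two in such a vector is at most three times its $L^2$ norm [4].

## 3 Smoothness of the perturbed marginal function

In this section $\xi\sim N(0,\sigma^2I)$. Replacing $F(s)$ by $F(Rs)/(\sigma R)$, we may assume that $R=\sigma=1$ and $L=\kappa$. For $s,y$ in the unit ball and $d=y-s$, Taylor's theorem and the trapezoidal rule give

$$\|\nabla F(y)-\nabla F(s)-\nabla^2f(s)d\|\le\tfrac{\kappa}{2}\|d\|^2,\tag{3.1}$$

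$$\big|F(y)-F(s)-\nabla F(s)^\top d-\tfrac12d^\top\nabla^2f(s)d\big|\le\tfrac{\kappa}{6}\|d\|^3,\tag{3.2}$$

$$\big|F(y)-F(s)-\tfrac12(\nabla F(s)+\nabla F(y))^\top d\big|\le\tfrac{\kappa}{12}\|d\|^3.\tag{3.3}$$

Let $g=\nabla f(0)$ and $H=\nabla^2f(0)$, and let $h$ be the smallest eigenvalue of $H$. Define

$$K=1+\kappa,\qquad M=H+(K-h)I,\qquad\eta(s)=\big(K\,s^\top M^{-1}s\big)^{1/2}.$$

Then $M\succeq KI$ and $\eta(s)\le\|s\|$.

We call $(s,\lambda)$ a *boundary pair* at the radius $\Delta\in(0,1)$ if $s\in S(\Delta)$, $\|s\|=\Delta$, and $\lambda$ is the multiplier of $s$. For such a pair let

$$A=\nabla^2f(s)+\lambda I,$$

and let $A_T$ be the restriction of this quadratic form to $s^\perp$. By the second-order necessary conditions, the eigenvalues $\mu_1\le\dots\le\mu_{n-1}$ of $A_T$ are nonnegative. We put $\mu=\min\{\mu_1,K\}$. If $n=1$, we put $\mu=K$ and $\det A_T=1$.

### 3.1 Two solutions at the same radius

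For a quadratic function, two boundary solutions can coexist only when $\lambda=-h$. The next two propositions show what remains of this fact.

**Proposition 3.1** *Every boundary pair satisfies $\lambda+h\ge-2\kappa$ and $A\preceq M+(\lambda+h)I$.*

**Proof.** By (1.2), $A\preceq H+(\kappa+\lambda)I$, which gives the second claim.

Let $y\ne s$ have norm $\Delta$, and put $d=y-s$. Then $\nabla F(s)^\top d=\lambda\|d\|^2/2$. Since $F(y)\ge F(s)$, inequality (3.2) gives

$$d^\top Ad\ge-\tfrac{\kappa}{3}\|d\|^3\ge-\tfrac23\kappa\|d\|^2.$$

The multiples of such vectors $d$ are dense in $\mathbb R^n$. Hence $A\succeq-\frac23\kappa I$, and so $h+\kappa+\lambda\ge-\frac23\kappa$. ∎

**Proposition 3.2** *Let $(s,\lambda)$ be a boundary pair, and let $\bar s\ne s$ be a solution at the same radius with multiplier $\bar\lambda\le\lambda$. Then $\lambda+h\le2\kappa$ and*

$$\frac{\lambda-\bar\lambda}{s^\top(s-\bar s)}\;\mu\,\eta(s)\le\frac{20}{3}\kappa K.\tag{3.4}$$

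**Proof.** Write $\bar s-s=\delta e$ with $\delta>0$ and $\|e\|=1$, and put $\tau=-s^\top e$ and $\eta=\eta(s)$. Since

$$\tau\delta=s^\top(s-\bar s)=\tfrac12\delta^2+\tfrac12(\Delta^2-\|\bar s\|^2),$$

we have $\delta/2\le\tau\le1$.

Either $\|\bar s\|=\Delta$ and $\bar s^\top e=\tau$, or $\bar\lambda=0$. In both cases (3.3) gives $(\lambda-\bar\lambda)\tau\delta\le\kappa\delta^3/6$. Hence

$$\lambda-\bar\lambda\le\frac{\kappa\delta}{3},\qquad\frac{\lambda-\bar\lambda}{s^\top(s-\bar s)}\le\frac{\kappa}{3\tau}.\tag{3.5}$$

Next, $\nabla F(s)^\top(\bar s-s)=\lambda\tau\delta\ge\lambda\delta^2/2$, so (3.2) gives

$$e^\top Ae\le\tfrac13\kappa\delta\le\tfrac23\kappa\tau.$$

Since $e^\top Ae\ge h-\kappa+\lambda$, we obtain $\lambda+h\le2\kappa$. Proposition 3.1 then gives $A\preceq3M$. Finally, (3.1) and (2.1) give $\|\delta Ae-(\lambda-\bar\lambda)\bar s\|\le\kappa\delta^2/2$. Together with (3.5), this yields $\|Ae\|\le\frac43\kappa$.

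We now correct $e$ to a tangent vector. Let $p=KM^{-1}s/\eta^2$. Then

$$s^\top p=1,\qquad p^\top Mp=K/\eta^2,\qquad\|p\|\le1/\eta,$$

and $q=e+\tau p$ is orthogonal to $s$. If $\tau\le\eta/2$, then $\|q\|\ge1/2$ and

$$q^\top Aq\le\frac23\kappa\tau+\frac{8\kappa\tau}{3\eta}+\frac{3K\tau^2}{\eta^2}\le\frac{5K\tau}{\eta},$$

so $\mu\eta\le20K\tau$. If $\tau>\eta/2$, the same bound follows from $\mu\le K$. Combining it with (3.5) proves (3.4). ∎

The distance between the two solutions has cancelled in (3.4). This is what allows us to count jumps of all sizes together.

### 3.2 The radii that follow a kink

For $0<\|s\|<1$ define

$$\lambda_0(s)=\sup_{\|y\|<\|s\|}\frac{f(s)+\nabla f(s)^\top(y-s)-f(y)}{s^\top(s-y)}.$$

This function is lower semicontinuous and nonnegative. It is finite because the denominator is at least $\|y-s\|^2/2$. Substitution in (1.1) shows that $(s,\lambda)$ is a boundary pair if and only if

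$$\xi=-\nabla f(s)-\lambda s\quad\text{and}\quad\lambda\ge\lambda_0(s).\tag{3.6}$$

We call $\gamma=\lambda-\lambda_0(s)$ the *margin* of the pair. It satisfies

$$F(y)-F(s)\ge\gamma\,s^\top(s-y)\qquad\text{for }\|y\|\le\Delta.\tag{3.7}$$

A radius is *$\varepsilon$-critical* if it has a boundary pair with

$$\lambda+h\le3K\quad\text{and}\quad\gamma\mu\eta\le\varepsilon.$$

Let $\Lambda_\varepsilon$ be the Lebesgue measure of the set of squares of $\varepsilon$-critical radii, and let

$$Z=\liminf_{j\to\infty}\,j\Lambda_{1/j}.$$

Finally, $\Delta$ is a *tie* if $S(\Delta)$ has more than one point and $\lambda_+(\Delta)>0$. Every kink is a tie.

**Proposition 3.3** *If $Z<\infty$, then every tie is a kink, and $N\le\frac{10}{3}\kappa KZ$.*

**Proof.** Let $\Delta_0$ be a tie. Take $\Delta_k\downarrow\Delta_0$ and $s_k\in S(\Delta_k)$ with multipliers $\lambda_k$. Along a subsequence, $(s_k,\lambda_k)\to(s,\lambda)$ with $s\in S(\Delta_0)$. We have

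$$v(\Delta_0)\le F(\Delta_0s_k/\Delta_k)=v(\Delta_k)+\lambda_k\Delta_k(\Delta_k-\Delta_0)+O\big((\Delta_k-\Delta_0)^2\big).$$

By Proposition 2.1, this forces $\lambda=\lambda_+(\Delta_0)>0$. Hence $(s_k,\lambda_k)$ is a boundary pair for large $k$.

Choose $\bar s\in S(\Delta_0)\setminus\{s\}$, with multiplier $\bar\lambda$, and let $y_k=\Delta_k\bar s/\Delta_0$. Then

$$F(y_k)-F(s_k)=\tfrac12(\lambda-\bar\lambda)(\Delta_k^2-\Delta_0^2)+o(\Delta_k-\Delta_0).$$

The quantities $\mu$ and $\eta$ are continuous in $(s,\lambda)$. By (3.7) and Proposition 3.2, we have $\lambda_k+h\le3K$ for large $k$, and

$$\limsup_k\frac{(\gamma\mu\eta)(s_k,\lambda_k)}{\Delta_k^2-\Delta_0^2}\le a.$$

Here $a=\frac{10}{3}\kappa K$ if $\Delta_0$ is a kink, and $a=0$ otherwise.

Every sequence has such a subsequence. Therefore, for each $a'>a$ and all small $\varepsilon$, every radius with $0<\Delta^2-\Delta_0^2\le\varepsilon/a'$ is $\varepsilon$-critical. If $a=0$, this gives $Z=\infty$. For any finite set of kinks these intervals are eventually disjoint, and each contributes at least $1/a$ to $Z$. ∎

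### 3.3 The probability of a critical radius

For fixed $\Delta$, the optimal value is a concave function of $\xi$, and every solution is a supergradient of it. Hence the solution is unique for almost every $\xi$.

Let $W$ be the set of $(\Delta,\xi)$ for which the solution is unique and gives a boundary pair with $\lambda+h\le4K$. For a boundary pair define, with $1/0=+\infty$,

$$\rho=\max\Big\{1,\;-\xi^\top s-\sum_{i=2}^{n-1}\frac1{\mu_i}\Big\}.$$

**Proposition 3.4** *For every $\Delta\in(0,1)$ and $\varepsilon>0$,*

$$\mathbb P[\Delta\text{ is }\varepsilon\text{-critical}]\le4\varepsilon\,\mathbb E\big[\mathbf 1_W\,\rho^2/\eta\big].$$

**Proof.** Consider the map $(s,\lambda)\mapsto-\nabla f(s)-\lambda s$ on $\{\|s\|=\Delta\}\times\mathbb R$. Its derivative sends a tangent vector $q$ of the sphere to $-Aq$, and its derivative in $\lambda$ is $-s$. Its Jacobian is therefore $\Delta|\det A_T|$. By (3.6) and the area formula, the boundary pair has the subprobability density

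$$w(s,\lambda)=\Delta\,\det A_T\;\varphi(-\nabla f(s)-\lambda s),\qquad\lambda\ge\lambda_0(s),$$

where $\varphi$ is the standard Gaussian density on $\mathbb R^n$.

Fix $s$ and regard all quantities, including $\xi$, as functions of $\lambda>\lambda_0(s)$. Each $\mu_i$ is positive and has derivative 1, and $\xi$ has derivative $-s$. Thus $\rho$ is nondecreasing, and the logarithmic derivative of $w/\mu_1$ is at least $-\rho$.

Put $\Gamma(t)=\int_0^t\rho(\lambda+u)\,du$. For $0\le t\le1$ we have $(\mu_1+t)/\mu_1\ge t/\mu$, and so

$$w(\lambda+t)\ge\frac{t}{\mu(\lambda)}\,e^{-\Gamma(t)}\,w(\lambda).$$

For $n=1$ the factor $\mu_1$ is absent, and this inequality holds because $t\le K$. Since $t\rho(\lambda+t)\ge\Gamma(t)$ and $\Gamma(1)\ge1$,

$$\int_0^1(\rho^2w)(\lambda+t)\,dt\ge\frac{w(\lambda)}{\mu(\lambda)}\int_0^{\Gamma(1)}ue^{-u}\,du\ge\frac{w(\lambda)}{4\mu(\lambda)}.\tag{3.8}$$

Consequently, whenever $\lambda+h\le3K$,

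$$w(\lambda)\le4\mu(\lambda)J(s),\qquad J(s)=\int_{\{\lambda_0(s)\le\lambda'\le4K-h\}}(\rho^2w)(\lambda')\,d\lambda'.$$

The function $\mu$ is nondecreasing and $\gamma=\lambda-\lambda_0(s)$. So the integral of $\mu$ over $\{\lambda\ge\lambda_0(s):\gamma\mu\le\varepsilon/\eta\}$ is at most $\varepsilon/\eta$. The probability in question is thus at most

$$4\varepsilon\int_{\|s\|=\Delta}\frac{J(s)}{\eta(s)}\,ds=4\varepsilon\,\mathbb E\big[\mathbf 1_W\rho^2/\eta\big].\qquad∎$$

### 3.4 Removing the dimension and the Hessian

It remains to bound $1/\eta$ and $\rho$ on $W$. Let $x=M^{-1}(g+\xi)$, a vector that does not depend on $\Delta$. By (3.1), $\nabla f(s)=g+Hs+r$ with $\|r\|\le\kappa/2$. Hence (2.1) becomes

$$Ms=-(g+\xi)+(K-h-\lambda)s-r.$$

On $W$ we have $|K-h-\lambda|\le3K$, by Proposition 3.1. Therefore

$$s=-x+KM^{-1}z\quad\text{with }\|z\|\le4,\qquad\text{and}\qquad\|x\|\le5.\tag{3.9}$$

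Let $m_1\le\dots\le m_n$ be the eigenvalues of $M$.

**Proposition 3.5** *For every $\xi$, we have $\displaystyle\int_0^1\frac{\mathbf 1_W}{\eta}\,d(\Delta^2)\le52$.*

**Proof.** Fix $0<\theta\le1$. Let $s$ and $\bar s$ be the solutions at two radii belonging to $W$, and suppose that $\eta(s),\eta(\bar s)\le\theta$. In an eigenbasis of $M$, put $a_i=K/m_i$. Then $\sum a_is_i^2\le\theta^2$, the same holds for $\bar s$, and $s_i-\bar s_i=a_i(z_i-\bar z_i)$ by (3.9).

The indices with $a_i\ge\theta^{2/3}$ contribute at most $\theta^{4/3}$ to each of $\|s\|^2$ and $\|\bar s\|^2$. For the sum over the remaining indices, the Cauchy–Schwarz inequality gives

$$\Big|\sum(s_i^2-\bar s_i^2)\Big|=\Big|\sum a_i(s_i+\bar s_i)(z_i-\bar z_i)\Big|\le\theta^{1/3}\cdot2\theta\cdot8.$$

So the values of $\Delta^2$ on $W$ with $\eta\le\theta$ lie in an interval of length $17\theta^{4/3}$. The integral is therefore at most $1+\int_1^\infty17u^{-4/3}\,du=52$. ∎

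**Proposition 3.6** *There is a function $Y$ of $\xi$ alone such that $\rho\le Y$ on $W$ and*

$$\mathbb E\big[Y^2\,\mathbf 1_{\{\|x\|\le5\}}\big]\le C\min\{n,K^2\}.$$

**Proof.** The choice $Y=\max\{1,\|\xi\|\}$ gives the bound $n+1$.

To obtain the bound $CK^2$, we use a cancellation between the two terms in $\rho$. On $W$ we have $A\preceq M+4KI$, so $\mu_i\le m_{i+1}+4K$ by interlacing. Hence

$$\sum_{i=2}^{n-1}\frac1{\mu_i}\ge\operatorname{tr}(M+4KI)^{-1}-2\ge\operatorname{tr}M^{-1}-4K\operatorname{tr}M^{-2}-2.$$

By (3.9), $-\xi^\top s\le\xi^\top x+4K\|M^{-1}\xi\|$. We may therefore take

$$Y=\big|\xi^\top x-\operatorname{tr}M^{-1}\big|+4K\|M^{-1}\xi\|+4K\operatorname{tr}M^{-2}+2.$$

Let $b^2=\mathbb E\|x\|^2=\|M^{-1}g\|^2+\operatorname{tr}M^{-2}$. The polynomial $\xi^\top x-\operatorname{tr}M^{-1}$ has mean zero and variance

$$\|M^{-1}g\|^2+2\operatorname{tr}M^{-2}\le2b^2.$$

Also $\mathbb E\|M^{-1}\xi\|^4\le3b^4$. It follows that $(\mathbb EY^4)^{1/4}\le CK(1+b^2)$.

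On the other hand, $\|x\|$ is a 1-Lipschitz function of $\xi$. Hence $\mathbb E\|x\|\ge b-1$, and $\mathbb P[\|x\|\le5]\le e^{-(b-6)_+^2/2}$. By the Cauchy–Schwarz inequality,

$$\mathbb E\big[Y^2\mathbf 1_{\{\|x\|\le5\}}\big]\le CK^2(1+b^2)^2e^{-(b-6)_+^2/4}\le CK^2.\qquad∎$$

Integrate Proposition 3.4 with respect to $\Delta^2$, and apply (3.9) and Propositions 3.5 and 3.6. This gives

$$\mathbb E\Lambda_\varepsilon\le C\varepsilon\min\{n,K^2\}.$$

By Fatou's lemma, $\mathbb EZ\le C\min\{n,K^2\}$. Proposition 3.3 now yields the main theorem, which we state in the original scaling.

**Theorem 3.1** *Let $f$ satisfy (1.2), let $\xi\sim N(0,\sigma^2I)$, and put $\kappa=LR^2/\sigma$. The number of kinks of the marginal function (1.3) satisfies*

$$\mathbb E\,N\le C\,\kappa(1+\kappa)\min\{n,(1+\kappa)^2\},$$

*where $C$ is an absolute constant. Almost surely, every tie is a kink.*

### 3.5 The derivatives between the kinks

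We first exclude degenerate solutions, at all radii simultaneously.

**Proposition 3.7** *Let $n\ge2$. Almost surely, $\mu_1>0$ for every boundary pair at every radius.*

**Proof.** For $0<\|s\|<1$ let

$$\lambda_*(s)=-\min\{e^\top\nabla^2f(s)e:\|e\|=1,\ e\perp s\},\qquad\Xi(s)=-\nabla f(s)-\lambda_*(s)s.$$

Both maps are locally Lipschitz. A boundary pair with $\mu_1=0$ has $\lambda=\lambda_*(s)$ and $\xi=\Xi(s)$. The points where $\nabla^2f$ or $\lambda_*$ is not differentiable have a null image under $\Xi$. It suffices to show that any other $s$ arising from such a pair is a critical point of $\Xi$.

Choose a unit vector $e\perp s$ with $e^\top Ae=0$. Since $A_T\succeq0$, we have $Ae=(s^\top Ae/\Delta^2)s$. Let

$$y(t)=s\cos(t/\Delta)+\Delta e\sin(t/\Delta),\qquad\phi(t)=F(y(t)).$$

Then

$$\phi''(t)\ge\psi(t)\equiv-\lambda_*(y(t))-y(t)^\top\nabla F(y(t))/\Delta^2,$$

and both sides vanish at $t=0$. Since $\phi$ has a minimum at 0, we have $\phi'''(0)=0$, and hence $\psi'(0)=0$. But

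$$D\Xi(s)e=-Ae-\big(\nabla\lambda_*(s)^\top e\big)s=\psi'(0)\,s=0.\qquad∎$$

Fix $\xi$ outside a null set, so that $N<\infty$, every tie is a kink, and the conclusion of Proposition 3.7 holds. We may also assume that the solution is unique at every rational radius. By the area formula for $\nabla f$, we may assume that all critical points of $F$ are nondegenerate. Let $\Delta$ be a radius that is not a kink, and let $\lambda$ be the common multiplier of its solutions.

**Case I. $\lambda>0$.** Since $\Delta$ is not a tie, the solution $s$ is unique. Since $A_T\succ0$, the system

$$\nabla F(s)+\lambda s=0,\qquad\|s\|^2=\Delta^2$$

has a nonsingular Jacobian in $(s,\lambda)$. The solutions and multipliers at nearby radii are close to $(s,\lambda)$, so they form the $C^1$ branch given by the implicit function theorem. Differentiation gives $As'=-\lambda's$ and $s^\top s'=\Delta$. Eliminating the component of $s'$ orthogonal to $s$, we find that $-\lambda'\Delta$ is the Schur complement $\det A/\det A_T$. Thus

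$$v'(\Delta)=-\lambda\Delta,\qquad v''(\Delta)=-\lambda+\frac{\det A}{\det A_T}.\tag{3.10}$$

**Case II. $\lambda=0$.** Every solution is a critical point of $F$. Its Hessian is positive semidefinite, because the feasible directions contain an open half-space. By nondegeneracy, every solution is a strict unconstrained local minimizer. By compactness, $v$ is constant on some interval $[\Delta,\Delta+\varepsilon]$. The sets $S(\cdot)$ increase on this interval, which contains a rational radius, so the solution at $\Delta$ is unique.

Now consider a maximal interval of positive length on which $v$ is constant. If its right endpoint is less than $R$, then $\lambda_-=0$ there, and Case II shows that this endpoint must be a kink. So there are at most $N+1$ such intervals. Removing their left endpoints and the kinks gives the following description.

**Theorem 3.2** *Under the assumptions of Theorem 3.1, the following hold almost surely.*

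*The solution of (1.1) is unique at every radius in $(0,R)$ that is not a kink, and it is continuous between consecutive kinks.*

*At most $2N+1$ radii divide $(0,R)$ into open intervals, on each of which $v$ is either constant, or $C^2$ with derivatives given by (3.10).*

When $A$ is invertible, $\det A/\det A_T=\Delta^2/(s^\top A^{-1}s)$. For quadratic $f$, therefore, (3.10) reduces to the formulae of [1].

## 4 Lower bounds on the number of kinks

### 4.1 Cubic polynomials without perturbation

Let $n=2m$ with $m\ge4$, and identify $s$ with $(z_1,\dots,z_m)\in\mathbb C^m$. For a small $a>0$, consider the cubic form

$$P(s)=\operatorname{Re}\Big(z_1^2\bar z_2+a\sum_{j=2}^{m-1}z_j^2\bar z_{j+1}+az_m^3\Big).$$

We first find its maximizers on the unit sphere. Replacing each $z_j$ by $|z_j|$ does not decrease $P$. For $a=0$, the only maximizer with nonnegative real entries is $(\sqrt{2/3},\sqrt{1/3},0,\dots,0)$, and it is a nondegenerate critical point on the unit sphere of $\mathbb R^m$.

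By compactness and the implicit function theorem, for small $a$ there is again exactly one nonnegative maximizer $r$. It has $r_1>0.8$ and $r_2>0$. The Lagrange condition gives $3P(r)r_{j+1}\ge ar_j^2$ for $2\le j<m$, so all $r_j$ are positive.

At any maximizer in $\mathbb C^m$, every monomial in $P$ must then be real and positive. The maximizers thus form the finite set $U$ of points

$$z_j=r_j\exp(i\,2^{j-1}\theta_k),\qquad\theta_k=\frac{2\pi k}{3\cdot2^{m-1}},\quad k\in\mathbb Z.$$

Write $x(s)=\operatorname{Re}z_1$, and take $\xi=0$ and

$$f(s)=-P(s)+\varepsilon\big(\tfrac12x(s)^2-x(s)\big).$$

As $\varepsilon\downarrow0$, the distance from $s/\Delta$ to $U$ tends to zero, uniformly over $\Delta\in[1,2]$ and $s\in S(\Delta)$.

For $0\le k\le3\cdot2^{m-4}$, let $x_k=r_1\cos\theta_k$ and $\Delta_k=1/x_k$. Since $\theta_k\le\pi/4$, these radii increase with $k$ and lie in $(1,2)$. At $\Delta_k$ the two terms of $f$ can be minimized simultaneously, so every solution has $x(s)/\Delta_k=x_k$.

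By Euler's identity for $P$, every solution at any radius satisfies

$$-\lambda\Delta^2-3v(\Delta)=\varepsilon\big(2x(s)-\tfrac12x(s)^2\big).$$

The right side is strictly increasing in $x(s)$ for $x(s)\le2$. Hence a radius in $(1,2)$ is a kink exactly when $x$ is not constant on $S(\Delta)$.

Suppose that $(\Delta_k,\Delta_{k+1})$ contains no kink. Then $x(s)/\Delta$ is single-valued on $[\Delta_k,\Delta_{k+1}]$, and it is continuous because its graph is compact. It therefore takes the value $(x_k+x_{k+1})/2$. This number is not in the finite set $x(U)$, which is impossible for small $\varepsilon$. We have proved the following.

**Theorem 4.1** *For every even $n\ge8$ there is a cubic polynomial in $n$ variables whose marginal function has at least $3\cdot2^{n/2-4}$ kinks in $(1,2)$.*

Multiplying $f$ by a positive constant does not change the kinks. So this can happen for every $L>0$, in contrast with $N=0$ for $L=0$.

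### 4.2 The dependence on $\kappa$

Let $R=\sigma=1$. First take $n=1$ and $f(s)=\kappa(s^3/6-s^2)$. This function is concave on $[-1,1]$, so

$$v(\Delta)=-\kappa\Delta^2-\Delta\,\big|\xi+\kappa\Delta^2/6\big|.$$

There is a kink exactly when $-\kappa/6<\xi<0$. Hence $\mathbb EN\ge c\min\{\kappa,1\}$.

Next take $n=2$, with polar coordinates $(r,\theta)$. Fix a smooth function $\chi$ that vanishes for $r\le1/4$ and equals 1 for $r\ge1/2$. For a large integer $k$, let

$$f=-Br^2-\chi(r)\big(4\cos(\theta-kr)+10k^{-6}\cos(k^3\theta)\big).$$

Condition (1.2) holds with $L=Ck^3$, whatever the value of $B$. Choose $B$ so large that $f$ is strictly concave on the unit disc. All solutions then lie on the boundary and have positive multipliers.

Suppose that $\|\xi\|\le1$, an event of fixed positive probability, and let $1/2\le\Delta\le1$. Identifying $\xi$ with a complex number, write

$$4e^{ik\Delta}-\Delta\xi=\beta e^{i\alpha},$$

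where $3\le\beta\le5$, $\alpha$ is continuous in $\Delta$, and $|\alpha-k\Delta|\le1$. The angle of a solution maximizes

$$\beta\cos(\theta-\alpha)+10k^{-6}\cos(k^3\theta).$$

Comparison with $\theta=\alpha$ shows that $\theta$ is within $Ck^{-3}$ of $\alpha$ modulo $2\pi$. The second-order condition gives $\cos(k^3\theta)\ge-1/2$.

By Theorem 3.2, the solution is almost surely continuous on every interval without kinks. On such an interval $\theta$ stays in an arc of length at most $2\pi k^{-3}$, and so $\alpha$ varies by at most $Ck^{-3}$. Since $\alpha$ increases by at least $k/2-2$ on $[1/2,1]$, there are at least $ck^4$ kinks. The two examples together give the following.

**Theorem 4.2** *For every $\kappa>0$ there is a problem satisfying the assumptions of Theorem 3.1, with $n\le2$, for which*

$$\mathbb E\,N\ge c\max\{\kappa,\kappa^{4/3}\}.$$

*In particular, Theorem 3.1 is sharp up to an absolute constant for $\kappa\le1$.*

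## 5 A statistical problem

In estimation problems no artificial perturbation is needed. Suppose that we observe $X\sim N(\theta_*,\Sigma)$ in $\mathbb R^n$, with $\Sigma$ known and positive definite. Given a center $\theta_0$ and a possibly nonconvex penalty $\phi$, consider the estimator that minimizes

$$\tfrac12(X-\theta)^\top\Sigma^{-1}(X-\theta)+\phi(\theta)$$

over the Mahalanobis ellipsoid $(\theta-\theta_0)^\top\Sigma^{-1}(\theta-\theta_0)\le\Delta^2$.

The substitution $\theta=\theta_0+\Sigma^{1/2}s$ gives problem (1.1), up to an additive constant, with $\xi=-\Sigma^{-1/2}(X-\theta_*)\sim N(0,I)$. The unknown mean enters only the linear part of $f$. Theorems 3.1 and 3.2 therefore have the following consequence.

**Corollary 5.1** *Suppose that $s\mapsto\phi(\theta_0+\Sigma^{1/2}s)$ satisfies (1.2). As $\Delta$ runs over $(0,R)$, the expected number of jumps of the estimator is at most $CLR^2(1+LR^2)^3$, for every dimension $n$ and every mean $\theta_*$.*

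## 6 General one-parameter problems

In Section 3 the multiplier supplied a random shift of the Hessian. Without a trust region, a random ridge term plays the same role.

Let $f(s,\tau)$ be $C^2$ on $\mathbb R^n\times\mathbb R$, and suppose that $f(s,\tau)/\|s\|\to\infty$ as $\|s\|\to\infty$, uniformly for $\tau\in[0,1]$. For $\|s\|\le R$ and $\tau\in[0,1]$, suppose that $\nabla_s^2f$ is $L$-Lipschitz in $s$ and that $\partial_\tau f$ is $G$-Lipschitz in $s$. Consider

$$v(\tau)=\min_{s\in\mathbb R^n}F(s,\tau),\qquad F(s,\tau)=f(s,\tau)+\xi^\top s+\tfrac12\zeta\|s\|^2,\tag{6.1}$$

where $\xi\sim N(0,\sigma^2I)$ and $\zeta$ is an independent exponential variable with mean $\sigma/R$. By Danskin's theorem, $v$ is differentiable wherever the minimizer is unique.

**Theorem 6.1** *Under these assumptions, let $N_R$ be the number of $\tau\in(0,1)$ at which (6.1) has more than one minimizer and all minimizers have norm less than $R$. Then*

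$$\mathbb E\,N_R\le\frac{(1+\sqrt n)^2}{3}\cdot\frac{GLR^2}{\sigma^2}.$$

**Proof.** Fix $\tau$ and define

$$\zeta_0(s)=\sup_{y\ne s}\frac{2\big(f(s,\tau)+\nabla_sf(s,\tau)^\top(y-s)-f(y,\tau)\big)}{\|y-s\|^2}.$$

A point $s$ is a minimizer if and only if $\xi=-\nabla_sf-\zeta s$ and $\zeta\ge\zeta_0(s)$. The margin $\gamma=\zeta-\zeta_0(s)$ then satisfies

$$F(y,\tau)-F(s,\tau)\ge\tfrac12\gamma\|y-s\|^2.$$

Let $\mu$ be the smallest eigenvalue of $\nabla_s^2f+\zeta I$.

The minimizer is almost surely unique. By the area formula, $(s,\zeta)$ has the density

$$w=\det(\nabla_s^2f+\zeta I)\;\varphi_\sigma(-\nabla_sf-\zeta s)\;\frac R\sigma e^{-R\zeta/\sigma},\qquad\zeta\ge\max\{0,\zeta_0(s)\},$$

where $\varphi_\sigma$ is the density of $\xi$. For fixed $s$, the function $\rho=R/\sigma+(-\xi^\top s)_+/\sigma^2$ is nondecreasing in $\zeta$, and the logarithmic derivative of $w/\mu$ is at least $-\rho$. The computation (3.8), now over $0\le t<\infty$, gives

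$$w(\zeta)\le\mu(\zeta)\int_\zeta^\infty\rho^2w.$$

As before, the integral of $\mu$ over $\{\gamma\mu\le\varepsilon\}$ is at most $\varepsilon$. Hence

$$\mathbb P\big[\|s\|<R,\ \gamma\mu\le\varepsilon\big]\le\varepsilon\,\mathbb E\big[\rho^2\mathbf 1_{\{\|s\|<R\}}\big]\le\varepsilon\,(1+\sqrt n)^2R^2/\sigma^2.\tag{6.2}$$

Now let $\tau_0$ be counted by $N_R$. Let $\tau_k\to\tau_0$ from either side, and let $s_k$ be minimizers at $\tau_k$. Along a subsequence, $s_k$ converges to a minimizer $s$ at $\tau_0$. Let $\bar s$ be another minimizer at $\tau_0$, at distance $\delta$ from $s$. By (3.2), $\mu\le L\delta/3$ at $(s,\tau_0)$. Since $F(\bar s,\tau_0)\le F(s_k,\tau_0)$, for large $k$ we have

$$F(\bar s,\tau_k)-F(s_k,\tau_k)\le G\|\bar s-s_k\|\,|\tau_k-\tau_0|.$$

So the margin of $s_k$ is at most $2G|\tau_k-\tau_0|/\|\bar s-s_k\|$, and

$$\limsup_k\frac{(\gamma\mu)(s_k,\tau_k)}{|\tau_k-\tau_0|}\le\frac23GL.$$

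Thus, for every $a>GL/3$ and all small $\varepsilon$, the event in (6.2) holds on a punctured interval of length $\varepsilon/a$ centered at $\tau_0$. Integrate (6.2) over $\tau$, apply Fatou's lemma, and let $a\downarrow GL/3$. ∎

The factor $GLR^2/\sigma^2$ cannot be improved. To see this, take $n=R=\sigma=1$ and

$$f(s,\tau)=-L\delta^3\cos(s/\delta)+s\sin(G\tau)+(|s|-1)_+^4.$$

Suppose that $\zeta<L\delta/2$, an event whose probability is asymptotic to $L\delta/2$ as $\delta\to0$. While $s_0=-(\xi+\sin G\tau)/\zeta$ lies in $[-\frac12,\frac12]$, every minimizer is within $\pi\delta$ of $s_0$ and satisfies $\cos(s/\delta)\ge-\frac12$. Each passage of $s_0$ through this interval therefore produces at least $c/\delta$ jumps.

For small $\delta$, each simple zero of $\xi+\sin G\tau$ in $(0,1)$ gives such a passage, and the expected number of these zeros is at least $cG$. By Fatou's lemma, $\liminf_{\delta\to0}\mathbb EN_R\ge cGL$.

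## 7 Final remarks

By a linear change of variables, the results of Section 3 hold for ellipsoidal trust regions. The constant $L$ must then be measured in the new variables, and the perturbation must be isotropic in them.

Our bounds describe the path of global solutions, but they do not give an algorithm for finding it. Two questions remain open. For large $\kappa$, the best dimension-free exponent lies between $4/3$ and $4$, and we have not determined it. We have also not treated additional inequality constraints. With such constraints, a short jump between different faces of the feasible set need not produce a small eigenvalue.
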